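\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{On output convergence in differentially passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Forni and Sepulchre states that a differentially passive system
with definite storage, excess of output passivity and bounded solutions acts
as a filter: outputs produced by the same input converge to each other. The
paper gives a short proof, in which no displacement has to converge, and a
necessary correction. Under the original hypotheses the difference of two
outputs is square integrable, so it tends to zero exactly when it is uniformly
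continuous. For $C^1$ state-space models this proviso holds automatically if
there is no feedthrough, if the model is affine in the input, or if the input
is uniformly continuous. A scalar example shows that it cannot be dropped in
general.
\end{abstract}

\section{Introduction}

Differential dissipativity applies the dissipation inequality of Willems (1972)
to the linearization of a system along its solutions. It was introduced in
Forni and Sepulchre (2013), cited below as [FS], as a counterpart for open
systems of contraction analysis, Lohmiller and Slotine (1998); Forni and
Sepulchre (2014). Of the four theorems in [FS], the first is deduced from a
contraction theorem, and the next two, on interconnections, are obtained by
adding dissipation inequalities. Our subject is the fourth, which is the
asymptotic result of the theory and the only one with a substantial proof. It
asserts that, with a definite storage, an excess of output passivity and
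bounded solutions, the output forgets the initial state.

The proof in [FS] joins two solutions by a family indexed by $s\in[0,1]$ and
relies on three facts: the family stays in one compact set; each output
displacement $\delta y(\cdot,s)$ is uniformly continuous, so that it tends to
zero by Barbalat's lemma; and this limit can be integrated in $s$. The first
and the third are used without proof. The second is inferred from the curve
being $C^1$ with bounded range, which is not enough, as $\sin t^2$ shows.

We remove the second and the third by integrating in $s$ first. One inequality
then shows that the difference of the two outputs is square integrable, and
the passage to the limit concerns these two signals alone. The first fact is
proved with a cutoff function. The argument keeps the generality of [FS]:
implicit equations on a manifold, a state-dependent supply rate, and a Finsler
storage that may be incomplete and may degenerate at isolated points. It also
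locates a missing hypothesis. \emph{Read literally, Theorem 4 of [FS] is
false}, because of nonlinear feedthrough driven by inputs that are not
uniformly continuous. We prove it under a proviso that is necessary and
sufficient, and that holds automatically for the input-affine systems of
Examples 1 and 2 of [FS].

The ingredients are not new. Integration along a path, with the
Cauchy--Schwarz inequality, is the usual passage from differential to
incremental inequalities for supply rates with constant coefficients; see Wang
and Manchester (2019) and Verhoek et al.\ (2023), which are the closest works,
and also Manchester and Slotine (2014); Kawano and Besselink (2024). Deducing
convergence from the dissipation of an output difference is standard in
incremental passivity, Stan and Sepulchre (2007); Pavlov and Marconi (2008).
The cutoff argument is a local version of the fact that a bounded solution of
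a nonexpansive system confines the others, Jafarpour et al.\ (2020).
Exponential output convergence is obtained from an exponentially decaying
storage in Yin et al.\ (2023). Our contribution is the resulting proof for
state-dependent supply rates and degenerate storages, together with the
counterexample.

Sections \ref{sec:families} and \ref{sec:diss} recall the setting and derive
incremental stability. The output convergence theorem is stated in Section
\ref{sec:pass}, and Section \ref{sec:ex} contains an application and the
counterexample. The proofs are collected in the appendix.

\medskip
{\small\noindent\textbf{Notation.}
$\M$ is a connected smooth manifold with tangent bundle $T\M$, and
$D\chi(x)[v]$ is the differential of a map $\chi$ at $x$ applied to $v$.
The Euclidean norm is $|\cdot|$. Signals are defined for $t\ge0$. A curve is
\emph{bounded} if its range has compact closure.\par}

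\section{Families of solutions and displacements}
\label{sec:families}

Let $\Sigma$ be the set of $C^2$ curves $(x,u,y)(\cdot)$ that satisfy
\begin{equation}\label{eq:sys}
F(x,\dot x,u,y)=0,\qquad x\in\M,\quad u,y\in\R^q .
\end{equation}
The \emph{displacement system} $\delta\Sigma$ consists of \eqref{eq:sys} and
its linearization
$DF(x,\dot x,u,y)[\delta x,\dot{\delta x},\delta u,\delta y]=0$.

We adopt the standing assumptions of [FS, Section 2 and Remark 1]. Each initial
state and each $C^2$ input $\bar u$ determine a unique solution for $t\ge0$.
The solutions issued under $\bar u$ from a $C^2$ curve $\gamma:[0,1]\to\M$ of
initial states form a $C^2$ map $(t,s)\mapsto(x,y)(t,s)$, with
$x(0,s)=\gamma(s)$. We call it the \emph{family generated by} $\gamma$.
Differentiating \eqref{eq:sys} in $s$ shows that
\begin{equation}\label{eq:family}
\delta x=\partial_s x,\qquad \delta u=0,\qquad \delta y=\partial_s y
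\end{equation}
solves $\delta\Sigma$ for each $s$.

\section{Differential dissipativity and incremental stability}
\label{sec:diss}

We retain from [FS, Definition 1] only the properties that will be used.
Convexity is not among them.

\begin{definition}
A \emph{differential storage} is a continuous function $S:T\M\to\R_{\ge0}$
such that
\begin{equation}\label{eq:bounds}
c_1K^p\le S\le c_2K^p
\end{equation}
for some $0<c_1\le c_2$, $p\ge1$, and some continuous $K:T\M\to\R_{\ge0}$ with
$K(x,\lambda v)=\lambda K(x,v)$ for $\lambda\ge0$.\footnote{We read the
constants in [FS, Definition 1] as positive, and its item (iv) as the
homogeneity of $K$.} It is \emph{definite} if it is $C^1$ away from the zero
section and $K(x,v)>0$ whenever $v\ne0$ and $x$ is outside a set $\Omega$ of
isolated points.
\end{definition}

Definiteness corresponds to the hypothesis $\mathcal V_x=\emptyset$ of [FS].
We may take $\Omega$ to be exactly the set of points at which $K$ vanishes on
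some nonzero vector. This set is closed, by continuity of $K$ and compactness
of unit spheres. Being discrete, it meets each compact set in finitely many
points.

\begin{definition}
$\Sigma$ is \emph{differentially dissipative} with storage $S$ and supply rate
$Q(x,u,y,\delta u,\delta y)$ if all solutions of $\delta\Sigma$ satisfy
\begin{equation}\label{eq:diss}
S(x(t),\delta x(t))\le S(x(0),\delta x(0))+\int_0^tQ\,d\tau,\qquad t\ge0 .
\end{equation}
\end{definition}

Let $d(a,b)$ be the infimum of $\int_0^1S(\gamma,\gamma')^{1/p}ds$ over
piecewise $C^2$ curves from $a$ to $b$. The classical length argument of
contraction theory gives Theorem 1 of [FS], with the identity as comparison
function. It is recorded for completeness and is not used later.

\begin{theorem}\label{thm:stab}
Let $\Sigma$ be differentially dissipative, with $Q\le0$ whenever
$\delta u=0$. Then any two solutions with the same input satisfy
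$d(x_1(t),x_2(t))\le d(x_1(0),x_2(0))$ for all $t\ge0$.
\end{theorem}

\section{Differential passivity and output convergence}
\label{sec:pass}

Let $W(x)$ be a symmetric positive definite $q\times q$ matrix that depends
continuously on $x\in\M$. Differential passivity refers to the supply rate
$\delta y^TW(x)\delta u$, and an \emph{excess of output passivity} to
\begin{equation}\label{eq:supply}
Q=\delta y^TW(x)\,\delta u-\delta y^TW(x)\,\delta y .
\end{equation}
The hypotheses of the next theorem are those of [FS, Theorem 4].

\begin{theorem}\label{thm:main}
Let $\Sigma$ be differentially dissipative with a definite storage and the
supply rate \eqref{eq:supply}. Let $\bar u$ be a $C^2$ input for which every
curve $(x,\bar u,y)(\cdot)\in\Sigma$ is bounded. For any two such curves, set
$\Delta=y_1-y_2$. Then
\begin{equation}\label{eq:L2}
\int_0^\infty|\Delta(t)|^2dt<\infty ,
\end{equation}
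and $\Delta(t)\to0$ as $t\to\infty$ if and only if $\Delta$ is uniformly
continuous.

In particular, $\Delta(t)\to0$ if \eqref{eq:sys} can be solved as
$\dot x=f(x,u)$, $y=h(x,u)$ with $f,h$ continuous, and one of the following
holds:
\begin{itemize}
\item[(a)] $\bar u$ is uniformly continuous;
\item[(b)] $h(x,u)=h_0(x)+h_1(u)$, as when there is no feedthrough;
\item[(c)] $f$ and $h$ are $C^1$ and affine in $u$.
\end{itemize}
\end{theorem}

The original statement claims $\Delta(t)\to0$ with no proviso, and Example
\ref{ex:counter} refutes that claim. If ``$C^2$ input'' is understood to
include a bound on $\dot{\bar u}$, then (a) applies.

\begin{remark}
Suppose that $W(x)\ge mI$ on $\M$ for some $m>0$, as when $W$ is constant.
Step 1 of the proof is then unnecessary, and \eqref{eq:L2} holds for any
differential storage, with no boundedness assumption. Convergence in cases (a)
and (b) requires only that the two curves under comparison be bounded. For
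such $W$, this covers the storages with a nontrivial vertical distribution,
which are left aside in [FS].
\end{remark}

\begin{remark}
There is nothing to shorten in the computation behind Theorems 2 and 3 of
[FS]. Under the feedback $u_1=-k_2+v_1$, $u_2=k_1+v_2$, the passive supply
rates of two systems add up to
\[
\delta y_1^TW_1\delta v_1+\delta y_2^TW_2\delta v_2
+\bigl(\delta y_2^TW_2\delta k_1-\delta y_1^TW_1\delta k_2\bigr).
\]
The bracket vanishes by symmetry when $k_i=y_i$ and $W_1=W_2$, and its
vanishing is the hypothesis made in [FS] for state feedback.
\end{remark}

\section{Examples}
\label{sec:ex}

\begin{example}[Nonlinear RC circuit]
The circuit of [FS, Example 4] can be written as $R\dot x=u-\mu(x)$,
$y=\mu(x)$, where $x$ is the charge, $y$ the voltage and $u/R$ the applied
current. Suppose that $\mu:\R\to\R$ is $C^2$ and onto, with $\mu'>0$. The
storage $S=\frac12\delta x^2$ satisfies
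\[
\dot S=W(x)\,\delta y\,(\delta u-\delta y),\qquad W(x)=\frac1{R\mu'(x)} .
\]
Under a bounded input, $x\dot x<0$ for large $|x|$, so all solutions are
bounded. By Theorem \ref{thm:main}(b), any two voltage responses to the same
bounded $C^2$ current converge to each other. Note that $W$ need not have a
positive lower bound, as $\mu=\sinh$ shows.
\end{example}

\begin{example}[The proviso cannot be dropped]\label{ex:counter}
On $\M=(-1,1)$ consider
\[
\dot x=-u^2x,\qquad y=\tfrac12(1+x)u,\qquad S=\tfrac18\delta x^2,\qquad W=1 .
\]
With $z=u\,\delta x+x\,\delta u$ we have $\delta y=\frac12(\delta u+z)$, and
\[
\dot S=-\tfrac14\bigl(u^2\delta x^2+2ux\,\delta x\,\delta u\bigr)
=\tfrac14\bigl(x^2\delta u^2-z^2\bigr)
\le\tfrac14\bigl(\delta u^2-z^2\bigr)=\delta y\,\delta u-\delta y^2 .
\]
The solutions $x(t)=x(0)\exp(-\int_0^tu^2)$ exist for all $t\ge0$ and stay in
the compact interval between $0$ and $x(0)$. All the hypotheses of
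[FS, Theorem 4] therefore hold for each bounded $C^2$ input.

Let $b:\R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with
$b(0)=1$. The input $\bar u(t)=\sum_{n\ge1}b(2^n(t-n))$ is smooth, takes
values in $[0,1]$, and satisfies $\int_0^\infty\bar u^2\le1$. Since
$\bar u(n)=1$ for each integer $n\ge1$,
\[
|y_1(n)-y_2(n)|=\tfrac12|x_1(n)-x_2(n)|\ge\frac{|x_1(0)-x_2(0)|}{2e} .
\]
Outputs from distinct initial states thus never converge to each other.
\end{example}

\section{Conclusions}

For bounded solutions and a definite storage, an excess of differential output
passivity gives the difference of two outputs finite energy. The stored term
of the dissipation inequality confines the solutions between them, and the
dissipated term bounds that energy. Pointwise convergence is then a matter of
uniform continuity of the difference, which the usual state-space models
provide but passivity alone does not.

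\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $\gamma$ join $x_1(0)$ to $x_2(0)$, and consider the family generated by
each of its $C^2$ pieces. The curve $x(t,\cdot)$ joins $x_1(t)$ to $x_2(t)$,
and $S(x,\partial_sx)\le S(\gamma,\gamma')$ by \eqref{eq:family} and
\eqref{eq:diss}. Take $p$-th roots, integrate in $s$, and take the infimum
over $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Join $x_2(0)$ to $x_1(0)$ by a smooth curve $\gamma$, and put
$E=\max_sS(\gamma(s),\gamma'(s))$. Along the family generated by $\gamma$,
the dissipation inequality gives
\begin{equation}\label{eq:key}
S(x(t,s),\delta x(t,s))+\int_0^t\delta y^TW(x)\,\delta y\;d\tau\le E
\qquad(t\ge0,\ s\in[0,1]).
\end{equation}

\emph{Step 1: the family stays in a compact set.}
Fix $s_0$. The range of $x(\cdot,s_0)$ has compact closure $A$. Choose a
relatively compact open set $U\supset A$, and a smooth function $\chi$ with
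compact support in $U$ that equals $1$ near $A$ and near the finite set
$\Omega\cap U$. The support of $D\chi$ is compact and misses $\Omega$, so $K$
has a positive minimum on the unit vectors over it (for any Riemannian
metric). By homogeneity, $|D\chi(x)[v]|\le CK(x,v)$ on $T\M$ for some $C$.
Now \eqref{eq:bounds} and \eqref{eq:key} give, for all $t$ and $s$,
\[
|\partial_s\chi(x(t,s))|\le L:=C(E/c_1)^{1/p},\qquad \chi(x(t,s_0))=1 .
\]
Hence $x(t,s)$ lies in the support of $\chi$ for all $t\ge0$ whenever
$L|s-s_0|<1$. Finitely many such intervals cover $[0,1]$.

\emph{Step 2: square integrability.}
On this compact set, $W\ge mI$ for some $m>0$. Since
$\Delta(t)=\int_0^1\delta y(t,s)\,ds$, the Cauchy--Schwarz inequality, Fubini's
theorem and \eqref{eq:key} give, for each $T$,
\[
m\int_0^T|\Delta|^2dt\le\int_0^1\!\!\int_0^T\delta y^TW(x)\,\delta y\;dt\,ds
\le E .
\]
This proves \eqref{eq:L2}.

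\emph{Step 3: the limit} (the argument of Barbalat, 1959).
If $\Delta$ is uniformly continuous and $|\Delta(t_n)|\ge2\varepsilon>0$ along
a sequence $t_n\to\infty$, then $|\Delta|\ge\varepsilon$ on intervals
$[t_n,t_n+\eta]$ of a fixed length $\eta>0$, contradicting \eqref{eq:L2}.
Conversely, a continuous function on $[0,\infty)$ that tends to zero is
uniformly continuous. This proves the general statement.

\emph{The cases (a)--(c).}
For $i=1,2$, the curve $(x_i,\bar u)$ stays in a compact set, on which $f$ is
bounded and $h$ is uniformly continuous, for any Riemannian metric on $\M$. In
particular, $x_i$ is Lipschitz in $t$. In case (a), each $y_i=h(x_i,\bar u)$
is therefore uniformly continuous. In case (b), so is
$\Delta=h_0(x_1)-h_0(x_2)$.

Case (c) reduces to (b). Write $h(x,u)=h_0(x)+J(x)u$. Fix $x$ and $v\ne0$, and
apply \eqref{eq:diss} to the displacement that starts at $(x,v)$, under a
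constant input $u$ and with $\delta u=0$. Differentiation at $t=0$ gives, in
coordinates,
\[
\partial_xS\,f(x,u)+\partial_vS\,\partial_xf(x,u)\,v
\le-\bigl|W(x)^{1/2}\bigl(Dh_0(x)[v]+DJ(x)[v]\,u\bigr)\bigr|^2
\qquad\text{for all }u\in\R^q .
\]
The left side is affine in $u$. Replacing $u$ by $\lambda u$, dividing by
$\lambda^2$ and letting $\lambda\to\infty$ gives $DJ(x)[v]\,u=0$. Thus $DJ=0$,
and $J$ is constant because $\M$ is connected.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbalat, I. (1959). Syst\`emes d'\'equations diff\'erentielles d'oscillations
non lin\'eaires. \emph{Rev. Math. Pures Appl.}, 4, 267--270.

Forni, F. and Sepulchre, R. (2013). [FS] On differentially dissipative
dynamical systems. \emph{9th IFAC Symposium on Nonlinear Control Systems}.
Numbering refers to the extended version, arXiv:1305.3456.

Forni, F. and Sepulchre, R. (2014). A differential Lyapunov framework for
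contraction analysis. \emph{IEEE Trans. Automat. Control}, 59(3), 614--628.

Jafarpour, S., Cisneros-Velarde, P., and Bullo, F. (2020). Weak and
semi-contraction for network systems and diffusively-coupled oscillators.
arXiv:2005.09774.

Kawano, Y. and Besselink, B. (2024). Incremental versus differential
approaches to exponential stability and passivity. \emph{IEEE Trans. Automat.
Control}, 69(9), 6450--6457.

Lohmiller, W. and Slotine, J.-J.E. (1998). On contraction analysis for
non-linear systems. \emph{Automatica}, 34(6), 683--696.

Manchester, I.R. and Slotine, J.-J.E. (2014). Control contraction metrics,
robust control and observer duality. arXiv:1403.5364.

Pavlov, A. and Marconi, L. (2008). Incremental passivity and output
regulation. \emph{Systems Control Lett.}, 57(5), 400--409.

Stan, G.-B. and Sepulchre, R. (2007). Analysis of interconnected oscillators
by dissipativity theory. \emph{IEEE Trans. Automat. Control}, 52(2), 256--270.

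Verhoek, C., Koelewijn, P.J.W., Haesaert, S., and T\'oth, R. (2023). Convex
incremental dissipativity analysis of nonlinear systems. \emph{Automatica},
150, 110859. arXiv:2006.14201.

Wang, R. and Manchester, I.R. (2019). Robust contraction analysis of nonlinear
systems via differential IQC. arXiv:1903.08806.

Willems, J.C. (1972). Dissipative dynamical systems, Part I: General theory.
\emph{Arch. Rational Mech. Anal.}, 45, 321--351.

Yin, H., Jayawardhana, B., and Trenn, S. (2023). Output contraction analysis
of nonlinear systems. arXiv:2312.06384.

\endgroup
\end{document}
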